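\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,amscd,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myremark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}
\title{Graphon Filters: Convergence from the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

A graphon filter predicts the response of a large random network from its model alone. The prediction rests on a theorem of Morency and Leus: when the nodes are sorted by latent position, the output of a polynomial filter in the scaled adjacency matrix converges in $L^2[0,1]$ to the output of the corresponding graphon filter. We give a short proof that uses no graph limit theory and no random matrix estimate. First, each entry of a shifted signal is a sample mean, and so obeys the law of large numbers. Second, sorting turns the samples of a step function back into nearly the same step function. A triangle inequality then finishes the proof. The convergence is almost sure, for any measurable graphon, and holds simultaneously for all square integrable inputs and all polynomial filters. Separately, we show that errors of a fixed size are exponentially unlikely, and that no rate of convergence is valid for all graphons.

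\section{Introduction}
\label{sec:intro}

Graph filters process data on a network by combining repeated exchanges between neighbours. When the network is too large to be known exactly, one can design the filter for a random model of it, such as a graphon \cite{LS,LL}. The main theorem of Morency and Leus \cite[Thm.~3]{ML} justifies this practice. It states that
\begin{align}
\|\mathbf H\mathbf x-\mathcal Hf\|\to0\quad\text{as }N\to\infty. \label{eq:goal}
\end{align}
Here $\mathbf H$ is a polynomial filter on a sorted random graph with $N$ nodes, $\mathcal H$ is the graphon filter with the same coefficients, $\mathbf x$ discretizes the input $f$, and vectors are read as step functions.

Existing arguments first show that the graph as a whole is close to the graphon. In \cite{ML} this step is taken from \cite{AM}, and rests on the sampling lemma for the cut metric \cite{LL}. Ruiz, Chamon and Ribeiro \cite{RCR} and Maskey, Levie and Kutyniok \cite{MLK} treat general convergent graph sequences, and rely on graph limit theory for a suitable labeling of the nodes. The shortest complete route we know for an arbitrary measurable graphon adapts the argument of Borgs, Chayes, Cohn and Zhao \cite[Thm.~2.14]{BCCZ}. It controls the matrix of edge probabilities by step kernels and the strong law for $U$-statistics, and the random edges by a Chernoff bound over all cuts. It then passes from the cut norm to the operator norm \cite{Janson}. The last two steps can be traded for a matrix concentration inequality \cite{Oliveira}.

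Our proof needs none of these steps. Statement \eqref{eq:goal} concerns a given signal, so we never compare the two kernels, and we neither use nor prove convergence in operator norm. We follow the signal through one shift, and approximate only functions of one variable. The sole probabilistic estimate is the fourth moment of an average of independent scalars.

The ingredients have precedents. Comparing a shifted signal with its limit at the latent positions is the method of Medvedev \cite[Sec.~3]{Medvedev} and of Keriven, Bietti and Vaiter \cite{KBV}. In particular, \eqref{eq:shift} below appears for continuous kernels, with convergence in probability, in \cite{KV}. Splitting the error into a shift error and a reconstruction error is done by Levie et al.\ \cite{Levie}, and transporting sampled data back to the continuum underlies \cite{GTS}. Our use of step functions is a one-variable form of the approximation in \cite[Sec.~6]{BCCZ}, and the fourth moment argument is Cantelli's. The contribution here is to show that these elementary facts about signals already give \eqref{eq:goal} in full.

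Section \ref{sec:model} sets up the model and the filters. Section \ref{sec:proof} contains the entire proof. Section \ref{sec:rates}, on which the proof does not depend, discusses confidence and rates.

Bold letters denote vectors and matrices, and $\one_I$ is the indicator of a set $I$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and for the induced operator norm. Limits are taken as $N\to\infty$ unless stated otherwise.

\section{Random Graphs, Shift Operators, and Filters}
\label{sec:model}

\subsection{The Random Graph Model}

A graphon is a symmetric measurable function $\W:[0,1]^2\to[0,1]$. To draw a graph $\mathcal G_N$ from it, take independent uniform variables $\mu_i$ and $\xi_{ij}=\xi_{ji}$ on $[0,1]$, one for each of the $N$ nodes and one for each pair of distinct nodes. The adjacency matrix $\mathbf A$ has entries
\begin{align}
a_{ij}=\begin{cases}1&\text{if } i\neq j\text{ and }\xi_{ij}<\W(\mu_i,\mu_j),\\ 0&\text{otherwise.}\end{cases}\nonumber
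\end{align}
Changing $\W$ on a null set almost surely leaves the graph unchanged, so we take $\W$ to be Borel. The graphs $\mathcal G_1,\mathcal G_2,\dots$ are defined on one probability space, and may be nested, independent, or coupled in any other way.

\subsection{Graph and Graphon Filters}

The shift operators of the graph and of the graphon are
\begin{align}
\mathbf S=\frac1N\mathbf A,\qquad Tf(x)=\int_0^1\W(x,y)f(y)\,\mathrm dy.\nonumber
\end{align}
Since $|Tf(x)|\le\int_0^1|f|\le\|f\|$, every graphon satisfies $\|T\|\le1$. Moreover, $Tf$ is a bounded Borel function, defined at every point. Coefficients $h_0,\dots,h_K$ give the two filters
\begin{align}
\mathbf H=\sum_{k=0}^Kh_k\mathbf S^k,\qquad \mathcal H=\sum_{k=0}^Kh_kT^k.\nonumber
\end{align}

\section{Sampled Signals and the Fredholm Operator}
\label{sec:proof}

The proof is organized by the diagram below, in which $R_N$ samples a function at the nodes and $T_N$ is the graph shift acting on step functions.
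\[
\begin{CD}
g @>{T}>> Tg\\
@V{R_N}VV @VV{R_N}V\\
R_Ng @>{T_N}>> R_NTg
\end{CD}
\]
After defining these maps, we show that the square commutes in the limit, and that the vertical arrows barely move a step function. We then combine the two facts.

\subsection{Lifting Graph Signals}

As in \cite{ML}, the nodes are laid out on $[0,1]$ in increasing order of $\mu_i$. If $\mu_i$ is the $r$-th smallest sample, with ties broken by index, then node $i$ occupies the cell $I_i=(\frac{r-1}N,\frac rN]$. A graph signal $\mathbf x\in\mathbb R^N$ is lifted to
\begin{align}
\phi(\mathbf x)=\sum_{i=1}^N[\mathbf x]_i\one_{I_i}.\nonumber
\end{align}
The empirical graphon equals $a_{ij}$ on $I_i\times I_j$. Let $T_N$ be its integral operator, so that $\|T_N\|\le1$. Integrating cell by cell gives $T_N\phi(\mathbf x)=\phi(\mathbf S\mathbf x)$, and hence
\begin{align}
\phi(\mathbf H\mathbf x)=\sum_{k=0}^Kh_kT_N^k\phi(\mathbf x). \label{eq:lift}
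\end{align}
This function is what $\mathbf H\mathbf x$ means in \eqref{eq:goal}. Finally, the sampling map is the linear map defined on bounded Borel functions by
\begin{align}
R_Ng=\sum_{i=1}^Ng(\mu_i)\one_{I_i}.\nonumber
\end{align}

\subsection{The Horizontal Arrows}

\begin{myprop}\label{prop:lln}
For each bounded Borel function $g$, almost surely
\begin{align}
\|R_Ng\|&\to\|g\|, \label{eq:norm}\\
\|T_NR_Ng-R_NTg\|&\to0. \label{eq:shift}
\end{align}
\end{myprop}

\begin{proof}
By scaling, assume $|g|\le\frac12$. Define
\begin{align}
d_0&=\frac1N\sum_{j}\big(g(\mu_j)^2-\|g\|^2\big),\nonumber\\
d_i&=\frac1N\sum_{j\ne i}\big(a_{ij}g(\mu_j)-Tg(\mu_i)\big),\quad 1\le i\le N.\nonumber
\end{align}
Then $\|R_Ng\|^2-\|g\|^2=d_0$, and on the cell $I_i$ the function $T_NR_Ng-R_NTg$ equals $d_i-Tg(\mu_i)/N$. Writing $\mathbf d=(d_1,\dots,d_N)$, it suffices to show that $d_0\to0$ and $\|\phi(\mathbf d)\|\to0$.

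The summands of $d_0$ are independent, have mean zero, and lie in $[-1,1]$. The same holds for $d_i$ conditionally on $\mu_i$: its $j$-th summand then depends only on $(\mu_j,\xi_{ij})$, and $\E[a_{ij}g(\mu_j)\mid\mu_i]=Tg(\mu_i)$. In the fourth power of such a sum, a term has mean zero unless its four indices are equal in pairs, which leaves at most $3N^2$ terms. Therefore $\E\,d_i^4\le3/N^2$ for $0\le i\le N$.

By Cauchy-Schwarz, $\|\phi(\mathbf d)\|^4\le\frac1N\sum_{i=1}^Nd_i^4$. Summing over all graph sizes gives
\begin{align}
\E\sum_{N=1}^\infty\big(d_0^4+\|\phi(\mathbf d)\|^4\big)\le\sum_{N=1}^\infty\frac6{N^2}<\infty.\nonumber
\end{align}
The series on the left is thus almost surely finite, and its terms tend to zero.
\end{proof}

\subsection{The Vertical Arrows}

Let $\mathcal D$ be the set of rational linear combinations of the functions $\one_{[0,t]}$ with $t\in[0,1]$ rational. It is countable and dense in $L^2[0,1]$. With probability one, \eqref{eq:norm} and \eqref{eq:shift} hold for every member of the countable family
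\begin{align}
\mathcal F=\{Tg-s:\ g,s\in\mathcal D\},\nonumber
\end{align}
which contains $\mathcal D$. Fix such an outcome. The rest of the proof is deterministic.

\begin{myprop}\label{prop:sort}
For every $s\in\mathcal D$, $\|R_Ns-s\|\to0$.
\end{myprop}

\begin{proof}
By linearity, assume $s=\one_{[0,t]}$. Sorting puts the nodes with $\mu_i\le t$ first, so $R_Ns=\one_{(0,t_N]}$ for some $t_N$. By \eqref{eq:norm}, $t_N=\|R_Ns\|^2\to\|s\|^2=t$. Hence $\|R_Ns-s\|^2=|t_N-t|\to0$.
\end{proof}

\subsection{Closing the Diagram}

Let $f_N\to f$ in $L^2[0,1]$. For any $g,s\in\mathcal D$, the triangle inequality and $\|T_N\|\le1$ give
\begin{align}
\|T_Nf_N-Tf\|\le{}&\|f_N-R_Ng\|+\|T_NR_Ng-R_NTg\|\nonumber\\
&+\|R_N(Tg-s)\|+\|R_Ns-Tf\|.\nonumber
\end{align}
Apply Proposition \ref{prop:sort} to the first and last terms, \eqref{eq:shift} to the second, and \eqref{eq:norm} to the third. The right hand side converges to
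\begin{align}
\|f-g\|+\|Tg-s\|+\|s-Tf\|,\nonumber
\end{align}
which is at most $2\|f-g\|+2\|s-Tf\|$. This can be made arbitrarily small because $\mathcal D$ is dense. Consequently,
\begin{align}
f_N\to f\quad\Longrightarrow\quad T_Nf_N\to Tf. \label{eq:step}
\end{align}
Using \eqref{eq:step} $k$ times gives $T_N^kf_N\to T^kf$. Taking $f_N=\phi(\mathbf x_N)$ and summing as in \eqref{eq:lift}, we have proved the following.

\begin{theorem}\label{th:main}
Let $\W$ be any graphon. With probability one, for all coefficients $h_0,\dots,h_K$, all $f\in L^2[0,1]$, and all graph signals $\mathbf x_N\in\mathbb R^N$ with $\|\phi(\mathbf x_N)-f\|\to0$,
\begin{align}
\|\phi(\mathbf H\mathbf x_N)-\mathcal Hf\|\to0.\qquad\square\nonumber
\end{align}
\end{theorem}

\begin{myremark}
Theorem 3 of \cite{ML} is the case where $f$ is continuous and $\phi(\mathbf x_N)$ is its step approximation, written $f_a$ there. For a general $f\in L^2[0,1]$, one may take the averages of $f$ over the cells. The exceptional null set does not depend on the inputs or the coefficients, so these may be chosen after seeing the graphs.
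\end{myremark}

\begin{myremark}
Other consistent orderings are also covered. Suppose the nodes are sorted by $\psi(\mu_i)$, where $\psi$ is an invertible measure preserving map of $[0,1]$. These variables are again independent and uniform, so the theorem applies with the kernel $\W(\psi^{-1}(x),\psi^{-1}(y))$.
\end{myremark}

\section{Confidence and Convergence Rates}
\label{sec:rates}

The theorem of \cite{ML} states no rate, but its derivation passes through an estimate with an explicit confidence level and rate. We examine each of these in turn.

\subsection{Confidence}

The failure probability used in \cite{ML} is $\exp(-N/(2\log N))$. For any fixed tolerance, our argument gives a smaller one if the fourth moment is replaced by Hoeffding's inequality \cite{Hoeffding}. This inequality says that a sum of at most $N$ independent, mean zero variables in $[-1,1]$ exceeds $N\delta$ in absolute value with probability at most $2e^{-N\delta^2/2}$.

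\begin{myprop}
Fix a graphon and a filter, and let $\phi(\mathbf x_N)=f_N$, where the step functions $f_N$ are nonrandom and converge to $f$ in $L^2[0,1]$. For each $\epsilon>0$ there is $c>0$ such that, for all large $N$,
\begin{align}
\Pr\big(\|\phi(\mathbf H\mathbf x_N)-\mathcal Hf\|>\epsilon\big)\le e^{-cN}.\nonumber
\end{align}
\end{myprop}

\begin{proof}
List the members of $\mathcal F$ as $g_1,g_2,\dots$, each rescaled to be bounded by $\frac12$. Call a realization of size $N$ $M$-typical if $|d_i|\le1/M$ for all $0\le i\le N$ and for each of $g_1,\dots,g_M$.

There is an $M$ such that every $M$-typical realization of size $N\ge M$ has error at most $\epsilon$. Otherwise, choose a counterexample for each $M$. Along this sequence the sizes tend to infinity, and \eqref{eq:norm} and \eqref{eq:shift} hold on all of $\mathcal F$. The deterministic part of Section \ref{sec:proof} then shows that the errors tend to zero, a contradiction.

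For this $M$, apply Hoeffding's inequality to each $d_i$, conditionally on $\mu_i$ when $i\ge1$. A realization fails to be $M$-typical with probability at most $2M(N+1)e^{-N/(2M^2)}$.
\end{proof}

\subsection{Rates}

No rate can be attached to the theorem without further assumptions on the graphon, even for one shift of a constant signal.

\begin{myprop}\label{prop:slow}
For every sequence $\epsilon_N\to0$ there is a graphon such that, with $f\equiv1$ and for infinitely many $N$, every $\mathbf y\in\mathbb R^N$ satisfies $\|\phi(\mathbf y)-Tf\|>\epsilon_N$.
\end{myprop}

\begin{proof}
The square waves $\rho_n(x)=(-1)^{\lfloor2^{n+1}x\rfloor}$ are orthonormal, and when $N=2^n$ the integral of $\rho_n$ over each cell is zero. Choose $n_1<n_2<\cdots$ such that $\epsilon_N<2^{-l-2}$ at $N=2^{n_l}$, and set
\begin{align}
w=\frac12+\sum_{l=1}^\infty2^{-l-1}\rho_{n_l},\qquad \W(x,y)=w(x)w(y).\nonumber
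\end{align}
Then $0\le w\le1$ and $Tf=w/2$. At $N=2^{n_l}$,
\begin{align}
\|\phi(\mathbf y)-Tf\|\ge|\langle\phi(\mathbf y)-w/2,\rho_{n_l}\rangle|=2^{-l-2},\nonumber
\end{align}
which exceeds $\epsilon_N$.
\end{proof}

\begin{myremark}
Since $T_Nf$ has the form $\phi(\mathbf y)$, this graphon has $\|T_N-T\|>\epsilon_N$ for infinitely many $N$, whatever the outcome. Thus the bound $\sqrt{176}/(\log N)^{1/4}$ for sorted samples in \cite[Prop.~2]{ML} cannot hold for all measurable graphons, either in operator norm or in the larger $L^2$ norm of the kernels. The sampling lemma of \cite{LL} is not contradicted, because it allows arbitrary measure preserving rearrangements. Theorem \ref{th:main} shows that the convergence asserted in \cite{ML} holds nonetheless.
\end{myremark}

\section{Conclusion}

We have proved that graph filters on sorted random graphs converge almost surely to their graphon counterparts, for every measurable graphon and every square integrable input. The law of large numbers shows that sampling commutes with the shift in the limit, and sorting recovers a step function from its samples. These two facts carry a convergent signal through one shift, and therefore through any polynomial filter.

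\end{document}
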